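\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\renewcommand{\P}{\mathsf P}
\newcommand{\st}{\mathrm{st}}
\newcommand{\lr}{\mathrm{lr}}

\begin{document}

\title{Sharp log-concavity conditions for inequalities between\\ linear combinations of positive random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_1,\ldots,X_n$ be i.i.d.\ positive random variables, let $p^{-1}+q^{-1}=1$ with $q>0$, $q\ne1$, and let $g$ be the density of $X_1^p$. By a theorem of Pan, Xu and Hu (\textit{Bernoulli} \textbf{19} (2013) 1776--1789), majorization of the $q$th powers of the weights orders the sums $\sum a_iX_i$ stochastically when $g$ is log-concave. We prove that log-concavity of $z^{\beta}g(z)$ is enough, where $\beta=\min\{q,1/2,1/q\}$, and that for each such $q$ no larger exponent will do. This improves the known conditions for $0<q<2$ and shows that a condition of Yu is optimal for $q\ge2$. For $0<q<1$, the inequality is reversed when $z^{\max\{q,1/2\}}g(z)$ is log-convex, and this exponent is optimal too. Both inequalities extend to independent variables ordered by likelihood ratio and to a class of dependent variables. We also determine the best transform of the weights among those admitted by Pan, Xu and Hu.
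\end{abstract}

\section{Introduction}

The lifetime of a standby system and the total loss of a portfolio are weighted sums of positive random variables. Their distributions are rarely explicit, so one looks for general conditions under which spreading out the weights moves the whole distribution in one direction.

Let $X_1,\ldots,X_n$ be independent and identically distributed (i.i.d.) positive random variables, let $p^{-1}+q^{-1}=1$, and let $g$ be the density of $X_1^p$. For $0<p<1$ and log-concave $g$, Karlin and Rinott \cite{KR} obtained
\begin{equation}\label{up}
(a_1^q,\ldots,a_n^q)\succeq_{\rm m}(b_1^q,\ldots,b_n^q)\quad\Longrightarrow\quad\sum_{i=1}^n a_iX_i\ge_\st\sum_{i=1}^n b_iX_i
\end{equation}
(see Section \ref{s2} for the orders). Yu \cite{Yu} found the logarithmic analogue of \eqref{up} and, for $p>1$, the opposite comparison
\begin{equation}\label{down}
(a_1^q,\ldots,a_n^q)\succeq_{\rm m}(b_1^q,\ldots,b_n^q)\quad\Longrightarrow\quad\sum_{i=1}^n a_iX_i\le_\st\sum_{i=1}^n b_iX_i .
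\end{equation}
His hypothesis for \eqref{down} is weaker than log-concavity of $g$. In our notation, it says that $z^{\min\{1/p,1/q\}}g(z)$ is log-concave.

Pan, Xu and Hu \cite{PXH} replaced the powers by strictly monotone $C^2$ functions $\phi,\psi$ such that
\begin{equation}\label{hess}
\phi(u)\phi''(u)\,\psi(v)\psi''(v)\ge[\phi'(u)\psi'(v)]^2\qquad\text{for all }u,v.
\end{equation}
If $\psi^{-1}(X_1)$ has a log-concave density, then majorization of the numbers $\phi^{-1}(a_i)$ orders the sums, as in \eqref{up} for convex $\phi$ and as in \eqref{down} for concave $\phi$. In particular, \eqref{up} holds for $p<0$ and log-concave $g$. Building on \cite{XH}, they also treated independent variables ordered by likelihood ratio. Related comparisons were later given for permutation invariant variables \cite{MPH} and for arrangement increasing joint densities \cite{PYK}. For heavy tails, Chen, Hu, Shneer and Zou \cite{CHSZ} proved \eqref{down} with $q=1$ when $\P(X_1>1/x)$ is concave in $x$; see \cite{LM} for L\'evy processes.

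In this paper we find the largest power of $z$ by which the log-concavity of $g$ can be relaxed. For $q>0$, $q\ne1$, put
\[
\beta(q)=\min\{q,\ 1/2,\ 1/q\}.
\]
In Section \ref{s3} we show that log-concavity of $z^{\beta(q)}g(z)$ implies \eqref{up} for $q<1$ and \eqref{down} for $q>1$, and that every larger exponent fails, already for $n=2$. The exponents compare as follows.
\begin{center}
\begin{tabular}{lcccc}
 & $0<q\le1/2$ & $1/2<q<1$ & $1<q<2$ & $q\ge2$\\ \hline
Pan, Xu and Hu \cite{PXH} & $0$ & $0$ & $0$ & $0$\\
Yu \cite{Yu} & -- & -- & $1-1/q$ & $1/q$\\
Optimal exponent & $q$ & $1/2$ & $1/2$ & $1/q$
\end{tabular}
\end{center}
We also prove \eqref{down} for $0<q<1$ under a log-convexity condition, again with the optimal exponent. Section \ref{s4} extends these inequalities to non-i.i.d.\ variables. It then derives the theorems of \cite{PXH} for general $(\phi,\psi)$ from a condition on distribution or survival functions, which also covers $q\le0$. We close with examples in which the exact thresholds are obtained.

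\section{Preliminaries}\label{s2}

All weights are positive; zero weights are reached by taking limits. ``Increasing'' and ``between'' are meant in the weak sense.

\begin{definition}
We write $X\ge_\st Y$ if $\P(X>t)\ge\P(Y>t)$ for all $t$. We write $X\ge_\lr Y$ if $X$ and $Y$ have densities with $f_X(x)f_Y(y)\ge f_X(y)f_Y(x)$ for $x\ge y$.

For $\mathbf x,\mathbf y\in\mathbb R^n$, the relation $\mathbf x\succeq_{\rm w}\mathbf y$ means that, for each $k$, the sum of the $k$ largest components of $\mathbf x$ is at least that of $\mathbf y$. The relation $\mathbf x\succeq^{\rm w}\mathbf y$ means that, for each $k$, the sum of the $k$ smallest components of $\mathbf x$ is at most that of $\mathbf y$. If both hold, then $\mathbf x\succeq_{\rm m}\mathbf y$.
\end{definition}

Let $h_q(x)=x^q/q$ for $q\neq0$ and $h_0(x)=\log x$. These increasing functions act on vectors componentwise. From now on $p$ is tied to $q\ne1$ by $(p-1)(q-1)=1$, which allows $p=q=0$. We write $a_{(1)}\le\cdots\le a_{(n)}$ for the ordered weights.

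\begin{definition}
A positive random vector $(X_1,\ldots,X_n)$ has property $(U_q)$ if
\[
h_q(\mathbf a)\succeq_{\rm w}h_q(\mathbf b)\quad\Longrightarrow\quad\sum_{i=1}^n a_{(n-i+1)}X_i\ge_\st\sum_{i=1}^n b_{(n-i+1)}X_i,
\]
and property $(D_q)$ if
\[
h_q(\mathbf a)\succeq^{\rm w}h_q(\mathbf b)\quad\Longrightarrow\quad\sum_{i=1}^n a_{(i)}X_i\le_\st\sum_{i=1}^n b_{(i)}X_i .
\]
\end{definition}

For i.i.d.\ variables the arrangement of the weights is irrelevant, and these properties contain \eqref{up} and \eqref{down}. We need three standard facts.

\begin{lemma}\label{red}
{\rm(i)} It is enough to verify $(U_q)$ for decreasing $\mathbf a,\mathbf b$, and $(D_q)$ for increasing $\mathbf a,\mathbf b$, which differ only in two coordinates $i<j$ and satisfy $h_q(a_i,a_j)\succeq_{\rm m}h_q(b_i,b_j)$.

{\rm(ii)} $(U_q)$ implies $(U_s)$ for $s<q$, and $(D_q)$ implies $(D_s)$ for $s>q$.
\end{lemma}

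\begin{proof}
If $h_q(\mathbf a)\succeq_{\rm w}h_q(\mathbf b)$, then $h_q(\mathbf a)\succeq_{\rm m}\mathbf u\ge h_q(\mathbf b)$ for some $\mathbf u$ \cite[5.A.9]{MOA}. The components of $\mathbf u$ lie in the range of $h_q$, and raising the weights raises the sum. The case of $\succeq^{\rm w}$ is symmetric. A majorization between similarly ordered vectors is a chain of two-coordinate transfers through similarly ordered vectors \cite[proof of 2.B.1]{MOA}. This proves (i). Part (ii) follows from \cite[5.A.2]{MOA}, since $h_q\circ h_s^{-1}$ is increasing, and is convex for $s<q$ and concave for $s>q$.
\end{proof}

For independent variables, part (i) reduces matters to $n=2$, because $\ge_\st$ is preserved by adding an independent variable.

\begin{lemma}[\cite{Pre}]\label{pre}
If $H(\mathbf c,\mathbf y)$ is log-concave and integrable in $\mathbf y$, then $\int H(\mathbf c,\mathbf y)\,d\mathbf y$ is log-concave in $\mathbf c$.
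\end{lemma}

\begin{lemma}[\cite{SY}]\label{swap}
If $X\ge_\lr Y$ are independent and $a\ge b$, then $aX+bY\ge_\st bX+aY$.
\end{lemma}

\section{i.i.d.\ positive random variables}\label{s3}

Throughout this section $q>0$, $q\ne1$ and $\lambda=1/p=1-1/q$. Thus $\lambda<0$ when $q<1$, and $0<\lambda<1$ when $q>1$. For $\theta,x\in(0,1)$, write $\bar\theta=1-\theta$ and
\[
K(\theta,x)=\theta^{1-\lambda}x^\lambda+\bar\theta^{\,1-\lambda}(1-x)^\lambda,\qquad
\Delta(\theta,x)=\frac{K(\theta,x)-1}{\lambda(\lambda-1)}.
\]
With $R=X_1^p+X_2^p$ and $B=X_1^p/R$, we have
\begin{equation}\label{rep}
S_\theta:=\theta^{1/q}X_1+\bar\theta^{\,1/q}X_2=R^\lambda K(\theta,B)=R^\lambda\{1+\lambda(\lambda-1)\Delta(\theta,B)\}.
\end{equation}

The function $\Delta$ is strictly convex in each variable, and it vanishes with its gradient on the diagonal. Hence, for fixed $\varepsilon>0$,
\[
\{x\in(0,1):\Delta(\theta,x)<\varepsilon\}=(l(\theta),r(\theta)),\qquad 0\le l(\theta)<\theta<r(\theta)\le1,
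\]
where $l$ and $r$ are continuous and increasing. The first of our two lemmas compares the speeds of these endpoints. It is the source of the exponent $\beta(q)$.

\begin{lemma}\label{speed}
Suppose that $\theta<1/2$ and $l(\theta)>0$. Then $r<1-l$, both $l$ and $r$ are $C^1$ near $\theta$ with positive derivatives, and
\begin{equation}\label{ratio}
\frac{r'}{l'}=\left(\frac{r(1-r)}{l(1-l)}\right)^{\omega}
\end{equation}
for some $\omega$ between $1/2$ and $\min\{q,1/q\}$.
\end{lemma}

\begin{proof}
Since $l<\theta<1/2$,
\[
\Delta(\theta,1-l)-\Delta(\theta,l)=\frac{\theta^{1-\lambda}-\bar\theta^{\,1-\lambda}}{\lambda-1}\cdot\frac{(1-l)^\lambda-l^\lambda}{\lambda}>0 .
\]
So $r<1-l$, and both endpoints solve $\Delta(\theta,x)=\varepsilon$. Put
\[
x_1=\frac l\theta,\qquad y_1=\frac{1-l}{\bar\theta},\qquad x_2=\frac{1-r}{\bar\theta},\qquad y_2=\frac r\theta ,
\]
so that $x_1,x_2<1<y_1,y_2$. By the implicit function theorem,
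\begin{equation}\label{M}
l'=M(x_1,y_1),\quad r'=M(x_2,y_2),\qquad M(x,y)=\frac{(y^\lambda-x^\lambda)/\lambda}{(y^{\lambda-1}-x^{\lambda-1})/(\lambda-1)}>0.
\end{equation}
The definitions and the equality $K(\theta,l)=K(\theta,r)$ give
\[
\theta(y_2-x_1)=\bar\theta(y_1-x_2),\qquad \theta(y_2^\lambda-x_1^\lambda)=\bar\theta(y_1^\lambda-x_2^\lambda).
\]
Thus the chords of $u\mapsto u^\lambda$ over $[x_1,y_2]$ and $[x_2,y_1]$ are parallel, and the first interval is the longer. The slope of a chord is strictly monotone in each endpoint, in the same direction. Therefore $x_1<x_2<y_1<y_2$. Set
\[
\xi=\log\frac{x_2}{x_1}>0,\qquad\eta=\log\frac{y_2}{y_1}>0,\qquad\text{so that}\quad \xi+\eta=\log\frac{r(1-r)}{l(1-l)}.
\]

For $c\ne0$ and $\tau>0$, let $L_c(\tau)=\log(\sinh(c\tau)/c)$. For $0<x<y$,
\begin{equation}\label{sinh}
\frac{y^c-x^c}{c}=2(xy)^{c/2}\exp L_c\Bigl(\frac12\log\frac yx\Bigr).
\end{equation}
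We have $L_c'(\tau)=|c|\coth(|c|\tau)$. Moreover $0<(u\coth u)'<1$ for $u>0$, as these two inequalities amount to $\sinh2u>2u$ and $1-e^{-2u}<2u$. Consequently
\begin{equation}\label{L}
L_c'(\tau)-L_d'(\tau)\ \text{ lies between $0$ and $|c|-|d|$.}
\end{equation}

Express the two equal slopes by \eqref{sinh}, take logarithms, and apply the mean value theorem to $L_\lambda-L_1$. By \eqref{L},
\[
(1-\lambda)(\eta-\xi)=\delta_1(\xi+\eta),\qquad\delta_1\text{ between $0$ and }|\lambda|-1 .
\]
The same treatment of \eqref{M}, with $L_\lambda-L_{\lambda-1}$, gives
\[
2\log(r'/l')=\xi+\eta+\delta_2(\eta-\xi),\qquad\delta_2\text{ between $0$ and }|\lambda|-|\lambda-1| .
\]
Hence \eqref{ratio} holds with $\omega=\frac12+\delta_1\delta_2/(2-2\lambda)$, which lies between $1/2$ and
\[
\frac12+\frac{(|\lambda|-1)(|\lambda|-|\lambda-1|)}{2(1-\lambda)} .
\]
The last number is $1/(1-\lambda)=q$ if $\lambda<0$, and $1-\lambda=1/q$ if $0<\lambda<1$.
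\end{proof}

\begin{lemma}\label{beta}
Let $B$ have density $[x(1-x)]^{-\beta}w(x)$ on $(0,1)$.

{\rm(i)} Suppose that $\beta=\beta(q)$, $w$ is quasi-concave, and $w(x)\le w(1-x)$ for almost all $x<1/2$. Then $\Delta(\theta,B)$ is stochastically decreasing in $\theta\in(0,1/2]$.

{\rm(ii)} Suppose that $q<1$, $\beta=\max\{q,1/2\}$, $w$ is quasi-convex, and $w(x)\ge w(1-x)$ for almost all $x<1/2$. Then $\Delta(\theta,B)$ is stochastically increasing in $\theta\in(0,1/2]$.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$. The function $H(\theta)=\P(\Delta(\theta,B)<\varepsilon)=\P(l(\theta)<B<r(\theta))$ is continuous. On the interval $\{\theta<1/2:l(\theta)>0\}$, Lemma \ref{speed} shows that it is locally absolutely continuous and that, almost everywhere,
\[
H'=\frac{l'}{[l(1-l)]^{\beta}}\left\{w(r)\left(\frac{r(1-r)}{l(1-l)}\right)^{\omega-\beta}-w(l)\right\}.
\]
Here $l<r<1-l$, so $r(1-r)>l(1-l)$. Since $l'>0$, the assumed comparison of $w(l)$ with $w(1-l)$ holds for almost all $\theta$ in this interval.

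In case (i), $\omega\ge\beta$ and $w(r)\ge\min\{w(l),w(1-l)\}=w(l)$, so $H'\ge0$. Where $l=0$, the function $H$ increases because $r$ does. In case (ii), $\lambda<0$ makes $\Delta(\theta,0+)$ infinite, so $l>0$ for all $\theta$. Now $\omega\le\beta$ and $w(r)\le\max\{w(l),w(1-l)\}=w(l)$, so $H'\le0$.
\end{proof}

We can now prove the main results.

\begin{theorem}\label{main}
Let $q>0$, $q\ne1$, and let $X_1,\ldots,X_n$ be i.i.d.\ positive random variables such that $X_1^p$ has a density $g$. If $z^{\beta(q)}g(z)$ is log-concave on $(0,\infty)$, then $(U_q)$ holds when $q<1$ and $(D_q)$ holds when $q>1$.
\end{theorem}

\begin{proof}
By Lemma \ref{red} and scaling, it suffices to show that $S_\theta$ is stochastically decreasing in $\theta\in(0,1/2]$ for $q<1$, and increasing for $q>1$. Let $v(z)=z^{\beta(q)}g(z)$. Given $R=\rho$, the density of $B$ is proportional to
\[
[x(1-x)]^{-\beta(q)}\,v(\rho x)\,v(\rho(1-x)).
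\]
The product of the last two factors is log-concave and symmetric about $1/2$. So Lemma \ref{beta}(i) applies conditionally on $R$. The claim follows from \eqref{rep}, since $\lambda(\lambda-1)$ is positive for $q<1$ and negative for $q>1$.
\end{proof}

\begin{theorem}\label{rev}
Let $0<q<1$, and let $X_1,\ldots,X_n$ be i.i.d.\ positive random variables such that $X_1^p$ has a density $g$. If $z^{\max\{q,1/2\}}g(z)$ is positive and log-convex on $(0,\infty)$, then $(D_q)$ holds.
\end{theorem}

\begin{proof}
With $v(z)=z^{\max\{q,1/2\}}g(z)$, the function $v(\rho x)v(\rho(1-x))$ is log-convex and symmetric about $1/2$. By Lemma \ref{beta}(ii) and \eqref{rep}, $S_\theta$ is stochastically increasing in $\theta\in(0,1/2]$. Apply Lemma \ref{red}.
\end{proof}

\begin{theorem}\label{sharp}
For each $q>0$, $q\neq1$, Theorem \ref{main} becomes false for $n=2$ if $\beta(q)$ is replaced by any larger number. For each $0<q<1$, Theorem \ref{rev} becomes false for $n=2$ if $\max\{q,1/2\}$ is replaced by any smaller number.
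\end{theorem}

\begin{proof}
Let $\beta$ be the proposed exponent. Positive powers of $z$ are log-concave and negative powers are log-convex. So we may move $\beta$ towards the threshold and assume $0<\beta<1$. Each of the numbers $1/2$, $q$ and $1/q$ arises from a separate obstruction.

(a) \emph{The value $1/2$.} Let $g$ be the gamma density with shape $\alpha=1-\beta$. Then $z^\beta g(z)\propto e^{-z}$ is both log-concave and log-convex. Fix $\theta<1/2$. For either sign of $p$, the conclusion of Theorem \ref{main} gives $S_\theta^p\le_\st S_{1/2}^p$, and that of Theorem \ref{rev} gives the reverse.

The variables $R$ and $B$ are independent, with gamma$(2\alpha)$ and beta$(\alpha,\alpha)$ laws. The quantity $K^{-p}$ is an increasing function of $\Delta$, equal to $1+\Delta/q+O(\Delta^2)$ near $\Delta=0$. Also $\Delta(\theta,x)\sim(x-\theta)^2/(2\theta\bar\theta)$ as $x\to\theta$. Hence
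\[
\nu_\theta(\varepsilon):=\P(K(\theta,B)^{-p}\le1+\varepsilon)\sim C(\theta\bar\theta)^{1/2-\beta}\sqrt\varepsilon\qquad(\varepsilon\downarrow0),
\]
with $C>0$ independent of $\theta$. By \eqref{rep},
\[
\P(S_\theta^p\ge t)=\frac{t^{2\alpha}e^{-t}}{\Gamma(2\alpha)}\int_0^\infty\nu_\theta(\varepsilon)(1+\varepsilon)^{2\alpha-1}e^{-t\varepsilon}\,d\varepsilon .
\]
As $t\to\infty$ the integral concentrates at $\varepsilon=0$, and so
\[
\P(S_\theta^p\ge t)/\P(S_{1/2}^p\ge t)\longrightarrow(4\theta\bar\theta)^{1/2-\beta}.
\]
Thus Theorem \ref{main} requires $\beta\le1/2$, and Theorem \ref{rev} requires $\beta\ge1/2$.

(b) \emph{The value $q$, for $q<1$.} Keep the same $g$. The tail $\P(X_1>t)$ is regularly varying with index $-|p|\alpha=-q\kappa$, where $\kappa=(1-\beta)/(1-q)$. The tail of a sum of independent positive variables with such tails is asymptotic to the sum of their tails \cite[Section VIII.8]{Fel}. Therefore
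\[
\P(S_\theta>t)/\P(X_1>t)\longrightarrow\theta^\kappa+\bar\theta^{\,\kappa}.
\]
So $S_\theta\ge_\st S_{1/2}$ requires $\kappa\ge1$, that is, $\beta\le q$. The reverse order requires $\beta\ge q$.

(c) \emph{The value $1/q$, for $q>1$.} Suppose that $\beta>1/q$, so that $\gamma=p(1-\beta)\in(0,1)$. Take $g(z)\propto z^{-\beta}e^{kz}$ on $(0,1)$. Then $z^\beta g(z)$ is log-concave, and $X_1$ has density $C_kx^{\gamma-1}e^{kx^p}$ on $(0,1)$. Consider weights $c_i=1+u_i/k+o(1/k)$ with $|u_i|\le1$. We claim that, as $k\to\infty$,
\begin{equation}\label{corner}
\frac{k^{1+\gamma}}{C_k^2e^{k}}\,\P\Bigl(c_1X_1+c_2X_2\le1+\frac1k\Bigr)\longrightarrow N(1-u_1)+N(1-u_2),
\end{equation}
where $N(u)=\gamma^{-1}\int_0^\infty(s+u)^\gamma e^{-ps}\,ds$.

By symmetry it suffices to show that the region $x_1<x_2$ contributes $N(1-u_2)$. Its part with $x_2\le1/2$ contributes $O(k^{1+\gamma}e^{-dk})$, where $d=1-2^{1-p}>0$. In the rest, put $x_1=y/k$ and $x_2=1-s/k$. The integrand becomes
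\[
y^{\gamma-1}x_2^{\gamma-1}\exp\{k(x_1^p+x_2^p-1)\}
\]
times an indicator, and it tends almost everywhere to $y^{\gamma-1}e^{-ps}\mathbf 1\{y\le s+1-u_2\}$. The event forces $y\le s+C$ for a constant $C$, whence $x_1^p\le(1-x_2)^p+pC/k$. By convexity, $x_2^p+(1-x_2)^p-1\le-2d(1-x_2)$ on $[1/2,1]$. So the integrand is at most a constant times $y^{\gamma-1}e^{-2ds}\mathbf 1\{y\le s+C\}$, and dominated convergence proves \eqref{corner}.

Take $\mathbf a=((1-q/k)^{1/q},(1+q/k)^{1/q})$ and $\mathbf b=(1,1)$. Since $N$ is strictly concave, $N(0)+N(2)<2N(1)$. For large $k$ we get
\[
\P(a_1X_1+a_2X_2\le1+1/k)<\P(X_1+X_2\le1+1/k),
\]
which contradicts $(D_q)$.
\end{proof}

\begin{remark}
For $q\ge2$, Theorem \ref{main} is Theorem 2 of Yu \cite{Yu}, and only its optimality is new. The idea of pairing points with the same value of $x_1^p+x_2^p$ comes from his proof, and the nesting of the four points in Lemma \ref{speed} corresponds to his Claim 3. Conditioning on $X_1^2+X_2^2$ was used earlier by Dalal and Fortini \cite{DF}. The gain here comes from the equality of the two slopes, which controls $\eta-\xi$.
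\end{remark}

\begin{remark}
For $q=1/2$ and $g(z)\propto z^{-1/2}e^{-z}$, Theorems \ref{main} and \ref{rev} both apply, so the law of $S_\theta$ does not depend on $\theta$. This is the stability of the L\'evy distribution, which is thus a case of equality.
\end{remark}

\section{Non-i.i.d.\ positive random variables}\label{s4}

Lemma \ref{beta} needs neither symmetry nor a product structure, so it also applies to dependent variables. As in \cite{PYK}, we assume that the joint density $f$ favours one arrangement of the coordinates. If $\mathbf x^{ij}$ denotes $\mathbf x$ with coordinates $i$ and $j$ interchanged, the assumption is that
\begin{equation}\label{AI}
f(\mathbf x)\ge f(\mathbf x^{ij})\quad\text{for all $i<j$ and almost all $\mathbf x$ with }x_i\ge x_j .
\end{equation}
Every exchangeable density satisfies \eqref{AI}. A \emph{transfer segment} is a segment in $(0,\infty)^n$ along which only two coordinates vary, with constant sum.

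\begin{theorem}\label{dep}
Let $q>0$, $q\ne1$. Let the positive vector $(X_1,\ldots,X_n)$ have a density satisfying \eqref{AI}, and let $g$ be the joint density of $(X_1^p,\ldots,X_n^p)$.

{\rm(i)} If $(z_1\cdots z_n)^{\beta(q)}g(\mathbf z)$ is quasi-concave on every transfer segment, then $(U_q)$ holds when $q<1$ and $(D_q)$ holds when $q>1$.

{\rm(ii)} If $q<1$ and $(z_1\cdots z_n)^{\max\{q,1/2\}}g(\mathbf z)$ is quasi-convex on every transfer segment, then $(D_q)$ holds.
\end{theorem}

\begin{proof}
By Lemma \ref{red} and scaling, we may suppose that only the weights of two variables $X_i,X_j$ with $i<j$ change, and that they are $\theta^{1/q}$ and $\bar\theta^{\,1/q}$ in some order, with $\theta\le1/2$. Condition on $R=X_i^p+X_j^p$ and on the other variables. Let $B$ be the share of $R$ that belongs to the variable with weight $\theta^{1/q}$.

The two terms then add up to the right side of \eqref{rep}. The conditional density of $B$ is $[x(1-x)]^{-\beta}w(x)$, where $\beta$ is the exponent in the hypothesis and $w$ is quasi-concave in (i) and quasi-convex in (ii). The Jacobian of $\mathbf x\mapsto(x_1^p,\ldots,x_n^p)$ is symmetric. So \eqref{AI} compares $w(x)$ with $w(1-x)$, for almost all conditioning values and almost all $x<1/2$, as follows.
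\begin{itemize}
\item In (i) with $q>1$, the weights increase and $B=X_i^p/R$. Here $B<1/2$ means $X_i<X_j$, so $w(x)\le w(1-x)$.
\item In (i) with $q<1$, the weights decrease and $B=X_j^p/R$. As $p<0$, $B<1/2$ again means $X_i<X_j$, so $w(x)\le w(1-x)$.
\item In (ii), the weights increase and $B=X_i^p/R$. Now $B<1/2$ means $X_i>X_j$, so $w(x)\ge w(1-x)$.
\end{itemize}
In each case Lemma \ref{beta} and \eqref{rep} give the required order conditionally, and hence unconditionally.
\end{proof}

Products of densities ordered by likelihood ratio satisfy \eqref{AI}. We therefore obtain the following strengthening of Corollaries 4.8 and 4.10 of \cite{PXH}. Its exponents are optimal by Theorem \ref{sharp}.

\begin{corollary}\label{ind}
Let $q>0$, $q\ne1$, let $X_1\ge_\lr\cdots\ge_\lr X_n$ be independent and positive, and let $g_i$ be the density of $X_i^p$. If each $z^{\beta(q)}g_i(z)$ is log-concave, then $(U_q)$ holds when $q<1$ and $(D_q)$ holds when $q>1$. If $q<1$ and each $z^{\max\{q,1/2\}}g_i(z)$ is positive and log-convex on $(0,\infty)$, then $(D_q)$ holds.
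\end{corollary}

We turn to the general transforms of \cite{PXH}. The next theorem uses the convexity argument of \cite{KR,PXH}, but gives each variable its own transform. In the i.i.d.\ case with a smooth quantile function, it amounts to a particular choice of $\psi$ in \cite{PXH}.

\begin{theorem}\label{cdf}
Let $q\ne1$ be real, and let $X_1\ge_\lr\cdots\ge_\lr X_n$ be independent and positive. If $q<1$ and each $h_p(X_i)$ has a log-concave distribution function, then $(U_q)$ holds. If $q>1$ and each $h_p(X_i)$ has a log-concave survival function, then $(D_q)$ holds.
\end{theorem}

\begin{proof}
We may take $n=2$. Let $W_i$ be the log-concave function in the hypothesis. For $y>0$, let $T_i(y)$ be the least element of $\{u:-\log W_i(u)\le y\}$ if $q<1$, and its greatest element if $q>1$. The set of pairs $(y,u)$ satisfying this inequality is convex, so $T_i$ is convex for $q<1$ and concave for $q>1$. If $E_i$ is standard exponential, then $T_i(E_i)$ has the law of $h_p(X_i)$.

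The function $\Phi(c,u)=h_q^{-1}(c)h_p^{-1}(u)$ increases in $u$. Its Hessian has diagonal entries with the sign of $1-q$, and has determinant zero because $(1-p)(1-q)=1$. Hence $\sum_i\Phi(c_i,T_i(y_i))$ is jointly convex in $(\mathbf c,\mathbf y)$ for $q<1$ and jointly concave for $q>1$.

Fix $t$. Let $H(\mathbf c)$ be the probability that $\sum_i h_q^{-1}(c_i)X_i$ is at most $t$ if $q<1$, and that it exceeds $t$ if $q>1$. By Lemma \ref{pre}, $H$ is log-concave. Arrange $c_1\ge c_2$ if $q<1$ and $c_1\le c_2$ if $q>1$. Lemma \ref{swap} gives $H(c_2,c_1)\ge H(c_1,c_2)$. Any $\mathbf d$ majorized by $\mathbf c$ lies on the segment joining these two points, so $H(\mathbf d)\ge H(\mathbf c)$, as required.
\end{proof}

\begin{proposition}\label{best}
Let $\phi,\psi$ be positive, strictly monotone $C^2$ functions on open intervals, satisfying \eqref{hess}. They are both convex or both concave; put $\sigma=1$ or $\sigma=-1$ accordingly. Define
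\[
\kappa=\inf_v\frac{\sigma\psi(v)\psi''(v)}{\psi'(v)^2},\qquad p=1-\sigma\kappa,\qquad q=1-\sigma/\kappa .
\]
Then $0<\kappa<\infty$, the pair $(h_q^{-1},\psi)$ satisfies \eqref{hess}, and the following hold.

{\rm(i)} If $\psi^{-1}(X)$ has a log-concave density, then $h_p(X)$ has a log-concave distribution function when $\sigma=1$, and a log-concave survival function when $\sigma=-1$.

{\rm(ii)} If $\phi^{-1}(\mathbf a)\succeq_{\rm m}\phi^{-1}(\mathbf b)$, then $h_q(\mathbf a)\succeq_{\rm w}h_q(\mathbf b)$ when $\sigma=1$, and $h_q(\mathbf a)\succeq^{\rm w}h_q(\mathbf b)$ when $\sigma=-1$.
\end{proposition}

\begin{proof}
Choose $u_0,v_0$ with $\phi'(u_0)\psi'(v_0)\ne0$. By \eqref{hess}, $\phi''(u_0)$ and $\psi''(v_0)$ have the same nonzero sign $\sigma$, and then $\sigma\phi''\ge0$ and $\sigma\psi''\ge0$ everywhere. Strict monotonicity now prevents $\phi'$ and $\psi'$ from vanishing. So \eqref{hess} says exactly that $\kappa>0$ and $\sigma\phi\phi''/\phi'^2\ge1/\kappa$. The function $h_q^{-1}$ satisfies the last inequality with equality.

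Since $(h_p\circ\psi)''=\psi^{p-2}\{\psi\psi''+(p-1)\psi'^2\}$, the function $\sigma h_p\circ\psi$ is convex. In the same way, $\sigma h_q\circ\phi$ is convex. For (i), apply Lemma \ref{pre} to the density of $\psi^{-1}(X)$ times the indicator of the convex set $\{(u,y):\sigma h_p(\psi(y))\le u\}$. Part (ii) holds because a convex function carries $\succeq_{\rm m}$ to $\succeq_{\rm w}$, and a concave function carries it to $\succeq^{\rm w}$ \cite[5.A.1]{MOA}.
\end{proof}

\begin{remark}
Theorems 3.1, 3.2, 4.5 and 4.6 of \cite{PXH} thus follow from Theorem \ref{cdf}; for their weak majorization versions, use \cite[5.A.2]{MOA} in (ii). Moreover, $q$ depends only on $\psi$. So among all $\phi$ that \eqref{hess} admits for a given $\psi$, the function $h_q^{-1}$ gives the strongest result. This answers the question raised in Remark 3.10 of \cite{PXH}.
\end{remark}

We end with two examples. In both, $G$ has the gamma distribution with shape $\alpha$ and scale one.

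\begin{example}
Let the $X_i$ be i.i.d.\ copies of the generalized gamma variable $G^{1/p}$. Theorem \ref{main} applies when $\alpha\ge1-\beta(q)$. For $p\ge2$ or $p<0$, parts (a) and (b) of the proof of Theorem \ref{sharp} show that this is also necessary. Hence:
\begin{itemize}
\item for $p\ge2$, \eqref{down} holds for all $n$ if and only if $\alpha\ge1/2$;
\item for $p<0$, \eqref{up} holds for all $n$ if and only if $\alpha\ge\max\{1/2,\,1/(1-p)\}$.
\end{itemize}
Log-concavity of $g$ requires $\alpha\ge1$, and Yu's condition for $p\ge2$ requires $\alpha\ge1-1/p$. By Corollary \ref{ind}, the comparisons extend to unequal shapes $\alpha_i\ge1-\beta(q)$, taken in decreasing order for $p>1$ and in increasing order for $p<0$.
\end{example}

\begin{example}
Let the $X_i$ be i.i.d.\ copies of the inverse gamma variable $1/G$, with $0<\alpha<1$. Then, for real $s$,
\[
(U_s)\text{ holds for all }n\iff s\le\min\{\alpha,1/2\},
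\]
\[
(D_s)\text{ holds for all }n\iff s\ge\max\{\alpha,1/2\}.
\]

For sufficiency, note that $q=1/2$ gives $z^{1/2}g(z)\propto z^{\alpha-1/2}e^{-z}$, while $q=\alpha$ gives $z^\alpha g(z)\propto\exp(-z^{(1-\alpha)/\alpha})$. If $\alpha\ge1/2$, the first function is log-concave and the second is log-convex. If $\alpha\le1/2$, their roles are exchanged. Now apply Theorems \ref{main} and \ref{rev} and Lemma \ref{red}(ii).

For necessity, let $S=a_1X_1+a_2X_2$. Then
\[
\lim_{t\to\infty}\frac{\P(S>t)}{\P(X_1>t)}=a_1^\alpha+a_2^\alpha,\qquad
\lim_{t\downarrow0}t\log\P(S\le t)=-(\sqrt{a_1}+\sqrt{a_2})^2 .
\]
The first limit is obtained as in part (b) of the proof of Theorem \ref{sharp}. For the second, write $X_i=1/G_i$. By the Cauchy--Schwarz inequality, the event $S\le t$ implies $G_1+G_2\ge(\sqrt{a_1}+\sqrt{a_2})^2/t$. It is implied by $G_i\ge\sqrt{a_i}(\sqrt{a_1}+\sqrt{a_2})/t$ for $i=1,2$. Now compare $(1,1)$ with a different pair $\mathbf a$ whose power mean of order $s$ is $1$. Property $(U_s)$ forces the power means of $\mathbf a$ of orders $\alpha$ and $1/2$ to be at least $1$, and $(D_s)$ forces them to be at most $1$. Power means increase strictly with their order, which gives the stated bounds on $s$.

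For $p<-\alpha$ the density of $X_1^p$ is unbounded at $0$, so its survival function is not log-concave. By Proposition \ref{best}, no convex pair $(\phi,\psi)$ in \cite{PXH} therefore yields more than $(U_s)$ with $s=\alpha/(1+\alpha)$, which is strictly below the exact threshold. In the other direction, the theorem of \cite{CHSZ} gives $(D_1)$.
\end{example}

\begin{thebibliography}{99}

\bibitem{CHSZ} Chen, Y., Hu, T., Shneer, S. and Zou, Z. (2025). Stochastic dominance for linear combinations of infinite-mean risks. arXiv:2505.01739.

\bibitem{DF} Dalal, S.R. and Fortini, P. (1982). An inequality comparing sums and maxima with application to Behrens--Fisher type problem. \textit{Ann. Statist.} \textbf{10} 297--301.

\bibitem{Fel} Feller, W. (1971). \textit{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. New York: Wiley.

\bibitem{KR} Karlin, S. and Rinott, Y. (1983). Comparison of measures, multivariate majorization, and applications to statistics. In \textit{Studies in Econometrics, Time Series, and Multivariate Statistics} 465--489. New York: Academic Press.

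\bibitem{LM} Liu, P. and Mao, T. (2026). Risk diversification for infinitely divisible distributions. arXiv:2609.25452.

\bibitem{MPH} Mao, T., Pan, X. and Hu, T. (2013). On orderings between weighted sums of random variables. \textit{Probab. Engrg. Inform. Sci.} \textbf{27} 85--97.

\bibitem{MOA} Marshall, A.W., Olkin, I. and Arnold, B.C. (2011). \textit{Inequalities: Theory of Majorization and Its Applications}, 2nd ed. New York: Springer.

\bibitem{PXH} Pan, X., Xu, M. and Hu, T. (2013). Some inequalities of linear combinations of independent random variables: II. \textit{Bernoulli} \textbf{19} 1776--1789.

\bibitem{PYK} Pan, X., Yuan, M. and Kochar, S.C. (2015). Stochastic comparisons of weighted sums of arrangement increasing random variables. \textit{Statist. Probab. Lett.} \textbf{102} 42--50.

\bibitem{Pre} Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \textit{Acta Sci. Math. (Szeged)} \textbf{34} 335--343.

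\bibitem{SY} Shanthikumar, J.G. and Yao, D.D. (1991). Bivariate characterization of some stochastic order relations. \textit{Adv. in Appl. Probab.} \textbf{23} 642--659.

\bibitem{XH} Xu, M. and Hu, T. (2011). Some inequalities of linear combinations of independent random variables. I. \textit{J. Appl. Probab.} \textbf{48} 1179--1188.

\bibitem{Yu} Yu, Y. (2011). Some stochastic inequalities for weighted sums. \textit{Bernoulli} \textbf{17} 1044--1053.

\end{thebibliography}

\end{document}
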